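# Context-Dependent Logo Matching: A Short Consistency Proof and a Corrected Bound in the Binomial Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Sahbi, Ballan, Serra and Del Bimbo on logo matching (their Proposition 2) makes two claims in a binomial model of context counts. It bounds from below the probability of a correct match, and it states that this probability tends to one as the logo gains interest points. The printed bound is false in that model, even with the parameters of their experiments, so the theorem cannot be proved as stated. One application of Markov's inequality gives a corrected bound. This proves the limit claim in full, for every positive context weight and every visible fraction $\tau>1/q$, where $q$ is the number of context cells. In that range, for independent counts and a fixed number of candidates, we find the exact error exponent and decide when the printed bound is eventually valid. We also give a derivative-free proof of their convergence theorem (their Proposition 1), with weaker hypotheses and a better rate.**

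***Index Terms*—Context-dependent similarity, logo matching, Chernoff bound, contraction.**

## I. Introduction and Related Work

A logo in a photograph may be small, distorted or partly hidden, and one local descriptor is rarely enough to identify it. The context-dependent similarity of Sahbi *et al.* [1] therefore rewards a pair of interest points when their neighbors also correspond. A match is accepted when it carries at least as much weight as all its competitors together.

Two statements in [1] support this method. Proposition 1, adapted from earlier work, says that under a smallness condition the similarity is well defined and can be computed by iteration. Proposition 2 concerns the probability of accepting the correct match. It is the only result for which [1] presents a proof, and we regard it as the main theorem. Both statements are treated here from first principles.

### A. Related Work

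Context-dependent kernels were developed by Sahbi, Audibert, Rabarisoa and Keriven [2], [3], and [1] refers to [3] for the proof of its Proposition 1. The iteration is a softmax composed with an affine map. Wang [4] obtains sharp Euclidean thresholds for such maps from the softmax Jacobian and the entropy Hessian, restricted to zero-sum directions. Xie *et al.* [5, Lemma 35] use the Jacobian to bound the softmax from $\ell_\infty$ to $\ell_1$.

We instead compare softmax outputs entry by entry. This idea comes from the exponential mechanism of McSherry and Talwar [6], and Epasto *et al.* [7] use it for $\ell_1$ estimates. Subtracting a constant from a matrix that acts on zero-sum vectors is familiar from Dobrushin's ergodic coefficient [8]. Our entropy estimate is the classical comparison through the Hellinger distance [9, Sec. 2.4].

For Proposition 2, we know of no earlier argument other than its authors' own, and of no earlier correction. The acceptance rule has the form of Forney's erasure decoder [10], whose analysis also raises a sum of competing scores to a fractional power. Our proof is an elementary case of that technique and of Chernoff's method [11]. The exact exponent uses standard exponential tilting, as in [12]. None of these tools is new.

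### B. Paper Contribution and Organization

The inequality in [1, Proposition 2] is false, so we do not prove that proposition at its printed strength. We refute the inequality, replace it, and give a short proof of the limit claim. We prove [1, Proposition 1] at more than its full strength.

Section II treats the similarity. Section III states the results on matching, and Section IV compares rates and proofs. Appendix A contains the short proof of the corrected main theorem, and Appendix B derives the exact exponent.

## II. Context-Dependent Similarity

### A. Context

The reference logo has $n$ interest points and the test image has $m$. The neighborhood of each point is divided into $q$ cells, indexed by $(\theta,\rho)$. The adjacency matrices $\mathbf P_{\theta,\rho}$ (of size $n\times n$) and $\mathbf Q_{\theta,\rho}$ (of size $m\times m$) record which points lie in each cell of a given point. We use only that their entries are nonnegative. The $n\times m$ matrix $\mathbf D$ holds the distances between descriptors.

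A prime denotes transposition, and $\langle\mathbf K,\mathbf M\rangle=\mathrm{Tr}(\mathbf K\mathbf M')$. Norms, inequalities, quotients and the functions $\exp$, $\log$ and $\sqrt{\cdot}$ are entrywise, with $0\log0=0$.

### B. Similarity Design

Fix $\alpha\ge0$ and $\beta>0$, and define the linear map

$$A\mathbf K=\frac\alpha\beta\sum_{\theta,\rho}\big(\mathbf P_{\theta,\rho}\mathbf K\mathbf Q'_{\theta,\rho}+\mathbf P'_{\theta,\rho}\mathbf K\mathbf Q_{\theta,\rho}\big).$$

As an $nm\times nm$ matrix, $A$ is nonnegative. It is symmetric because the two terms of each summand are adjoint. Since $\mathrm{Tr}(\mathbf K\mathbf Q\mathbf K'\mathbf P')=\langle\mathbf K,\mathbf P\mathbf K\mathbf Q'\rangle$, the energy of [1, Eq. (1)], divided by $\beta$, is

$$F(\mathbf K)=\langle\mathbf K,\mathbf D/\beta\rangle+\langle\mathbf K,\log\mathbf K\rangle-\tfrac12\langle\mathbf K,A\mathbf K\rangle. \tag{1}$$

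It is minimized over $\Delta=\{\mathbf K\ge0:\|\mathbf K\|_1=1\}$.

### C. Solution

Put

$$G(\mathbf K)=\exp(-\mathbf D/\beta+A\mathbf K),\qquad T(\mathbf K)=G(\mathbf K)/\|G(\mathbf K)\|_1 .$$

The iteration of [1] is $\mathbf K^{(0)}=T(0)$ and $\mathbf K^{(t)}=T(\mathbf K^{(t-1)})$. With $\mathbf u$ the all-ones matrix, set

$$\zeta=\frac\alpha\beta\sum_{\theta,\rho}\|\mathbf P_{\theta,\rho}\mathbf u\mathbf Q'_{\theta,\rho}+\mathbf P'_{\theta,\rho}\mathbf u\mathbf Q_{\theta,\rho}\|_\infty .$$

***Proposition 1:*** If $\zeta<1$, then $F$ has a unique minimizer $\tilde{\mathbf K}$ on $\Delta$, and

$$\|\mathbf K^{(t)}-\tilde{\mathbf K}\|_1\le\zeta^t\,\|\mathbf K^{(0)}-\tilde{\mathbf K}\|_1 . \tag{2}$$

*Proof:* Every entry of $A$ lies in $[0,\zeta]$, because $A\ge0$ and $\|A\mathbf u\|_\infty\le\zeta$. If the entries of $\mathbf H$ sum to zero, subtracting $\zeta/2$ from every entry of $A$ does not change $A\mathbf H$. Hence

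$$\|A\mathbf H\|_\infty\le\tfrac\zeta2\|\mathbf H\|_1 . \tag{3}$$

Take $\mathbf K,\mathbf M\in\Delta$, labeled so that $\|G(\mathbf K)\|_1\le\|G(\mathbf M)\|_1$, and let $\delta=\frac\zeta2\|\mathbf M-\mathbf K\|_1$. By (3), $G(\mathbf K)\ge e^{-\delta}G(\mathbf M)$, so $T(\mathbf K)\ge e^{-\delta}T(\mathbf M)\ge(1-\delta)T(\mathbf M)$. Both $T(\mathbf K)$ and $T(\mathbf M)$ have total mass one, so

$$\|T(\mathbf M)-T(\mathbf K)\|_1=2\big\|\big(T(\mathbf M)-T(\mathbf K)\big)_+\big\|_1\le2\delta=\zeta\|\mathbf M-\mathbf K\|_1 .$$

Thus $T$ is a contraction of the complete space $\Delta$. By Banach's theorem it has a fixed point $\tilde{\mathbf K}$, which is positive and satisfies (2).

The fixed-point equation reads $\mathbf D/\beta=A\tilde{\mathbf K}-\log\tilde{\mathbf K}-c\,\mathbf u$ for a scalar $c$. Substitute this into (1). For $\mathbf K\in\Delta$ and $\mathbf H=\mathbf K-\tilde{\mathbf K}$, the symmetry of $A$ gives

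$$F(\mathbf K)-F(\tilde{\mathbf K})=\langle\mathbf K,\log(\mathbf K/\tilde{\mathbf K})\rangle-\tfrac12\langle\mathbf H,A\mathbf H\rangle .$$

The first term satisfies

$$\langle\mathbf K,\log(\mathbf K/\tilde{\mathbf K})\rangle\ge\big\|\sqrt{\mathbf K}-\sqrt{\tilde{\mathbf K}}\big\|_2^2\ge\tfrac14\|\mathbf H\|_1^2 .$$

Here we used $\log z\ge2(1-z^{-1/2})$, and then Cauchy–Schwarz with $\|\sqrt{\mathbf K}+\sqrt{\tilde{\mathbf K}}\|_2\le2$. Together with (3), this yields $F(\mathbf K)-F(\tilde{\mathbf K})\ge\frac{1-\zeta}4\|\mathbf H\|_1^2$. So $\tilde{\mathbf K}$ is the unique minimizer. ∎

The statement in [1] assumes both $\zeta e^\zeta<1$ and $\|\exp(-\mathbf D/\beta)\|_1\ge2$, and gives the rate $\zeta e^\zeta$. It follows from Proposition 1 because $\zeta\le\zeta e^\zeta$.

## III. Logo Detection and Recognition

Let $X$ be a point of the logo. Let $Y_1,\dots,Y_m$ be its candidate matches, with $m\ge2$, and let $Y_J$ be the correct one. Write $\mathbf K_{Y_j|X}$ for the normalized score of $Y_j$. The probability of accepting the correct match is

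$$p=P\Big(\mathbf K_{Y_J|X}\ge\sum_{j\ne J}\mathbf K_{Y_j|X}\Big).$$

### A. Theoretical Foundation of the Matching Rule

Let $\tau\in(0,1]$ be the visible fraction of the logo, and put

$$a=\tau/q,\qquad b=1/q^2,\qquad\gamma=2\alpha/\beta .$$

The Appendix of [1] takes the descriptor term to be constant and works in the following model.

- **(M1)** In each of the $q$ cells, the number of neighboring matches supporting $(X,Y_j)$ is binomial. Its law is $\mathcal B(n,a)$ for $j=J$ and $\mathcal B(n,b)$ for $j\ne J$. If $N_j$ is the total over the cells, then $\mathbf K_{Y_j|X}=e^{\gamma N_j}/\sum_i e^{\gamma N_i}$.
- **(M2)** These counts are independent across cells and candidates.

Assumption (M1) is [1, Eqs. (9)–(11)] with the paragraph preceding them. Assumption (M2) is invoked for [1, Eqs. (16) and (18)]. We assume $\gamma>0$ from now on. This is necessary for the limit claim, since $\gamma=0$ and $m\ge3$ give $p=0$.

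Proposition 2 of [1] asserts that

$$p\ge\Big(\frac{1-\nu}{1+\nu}\Big)_+,\qquad \nu=(m-1)\,r^{qn},\qquad r=\frac{q^2-1+e^\gamma}{q^2-\tau q+\tau qe^\gamma}. \tag{4}$$

It also asserts that $\nu\to0$ and $p\to1$ as $n\to\infty$, when $\tau\gg1/q$. To state the corrected version, let

$$\varphi(s)=(1-b+be^{s})(1-a+ae^{-s}).$$

***Proposition 2:*** Under (M1) and (M2), for every $s\in(0,\gamma]$,

$$1-p\;\le\;(m-1)\,\varphi(s)^{qn}\;\le\;(m-1)\exp\!\big(-n(1-e^{-s})(\tau-e^s/q)\big). \tag{5}$$

If $q$, $\gamma$ and $\tau>1/q$ are fixed and $\log m=o(n)$, then $\nu\to0$ and $p\to1$ as $n\to\infty$. When $m$ is also fixed, these limits hold under (M1) alone.

*Proof:* See Appendix A. ∎

### B. Properties and Considerations

The argument of [1] introduces $\mathbf C=\sum_{j\ne J}e^{\gamma(N_j-N_J)}$ and correctly obtains

$$p\ge\Big(\frac{1-\mathbb E\mathbf C}{1+\mathbb E\mathbf C}\Big)_+. \tag{6}$$

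The second line of its Eq. (16) then replaces $\mathbb E e^{-\gamma N_J}$ by $1/\mathbb E e^{\gamma N_J}$. The latter is strictly smaller unless $N_J$ is constant, so this step is invalid.

The correct value of $\mathbb E\mathbf C$ is $(m-1)\varphi(\gamma)^{qn}$. The case $s=\gamma$ of (5) gives $p\ge(1-\mathbb E\mathbf C)_+$, which already implies (6). Correcting this value would not suffice for the limit claim, because $\varphi(\gamma)>1$ for large $\gamma$ when $q\ge2$. This is why we leave $s$ free.

The next result shows that no other argument can establish (4). Its values of $\alpha/\beta$, $q$ and $\tau$ are the experimental defaults of [1], and its value of $m$ comes from Fig. 13 there.

***Proposition 3:*** Let $\alpha=\beta$, $q=64$, $\tau=1/2$ and $m=2568$. Under (M1) and (M2), inequality (4) fails for every $n\ge4$. For $n=4$ it fails under (M1) alone: its right side exceeds $0.96$, while $p<0.51$.

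*Proof:* Here $\gamma=2$ and $1/r=(4064+32e^2)/(4095+e^2)>1.048$. Since $1.048^{64}>20$, we have $\nu<2567\cdot20^{-n}$. The right side of (4) is at least $1-2\nu$, so it exceeds $1-5134\cdot20^{-n}$.

The match is rejected whenever $N_J=0$. Under (M2), for $n\ge4$, this gives

$$1-p\ge(1-1/128)^{64n}\ge2^{-n}>5134\cdot20^{-n},$$

which contradicts (4).

Now let $n=4$ and drop (M2). Acceptance requires $e^{2N_J}\ge2567$, and $\mathbb EN_J=\tau n=2$. Markov's inequality gives $p\le4/\log2567<0.51$, whereas $1-5134\cdot20^{-4}>0.96$. ∎

We can also say exactly when (4) is valid for large $n$. Put

$$\mu=\Big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Big)^2 .$$

***Proposition 4:*** Assume (M1) and (M2), and fix $m\ge2$, $q$, $\gamma>0$ and $\tau>1/q$. Then

$$\lim_{n\to\infty}(1-p)^{1/(qn)}=\mu .$$

If $r\ge\mu$, then (4) holds for all sufficiently large $n$. If $r<\mu$, it fails for all sufficiently large $n$.

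*Proof:* See Appendix B. ∎

These results concern the count model, as does the Appendix of [1]. Reading the scores as entries of the fixed point of Section II does not rescue (4). Suppose that $\mathbf D$ is constant and $\zeta e^\zeta<1$, so that $e^\zeta<2$. The entries of $A\tilde{\mathbf K}$ lie in $[0,\zeta]$, so any two entries of $\tilde{\mathbf K}$ have ratio less than 2. For $m\ge3$, no match is then accepted at all.

## IV. Benchmarking

### A. Error Exponents

Table I lists the constants $c$ in error terms of the form $e^{-cn+o(n)}$, for fixed $m$. The entries are evaluated from the formulas above. In (5) we take $s=\frac12\log(\tau q)$, which lies in $(0,\gamma]$ in both rows and gives $c=(\sqrt\tau-1/\sqrt q)^2$.

**TABLE I.** Error exponents under (M1) and (M2), with $\alpha=\beta$ and $\tau=1/2$.

| Setting in [1] | Claimed by (4) | Proved by (5) | Exact, $-q\log\mu$ |
|---|---|---|---|
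| $q=4$ (Fig. 4) | 1.004 | 0.043 | 0.047 |
| $q=64$ (Sec. IV) | 3.018 | 0.339 | 0.340 |

With the parameters of Proposition 3, bound (5) guarantees $p\ge0.99$ for every $n\ge37$.

### B. Comparison and Discussion

The proof in [1] applies Markov's inequality to normalized scores, then Jensen's inequality, and then the invalid factorization. Our proof of (5) cancels the normalization and applies Markov's inequality once. For fixed $m$, the limit claim needs only the weak law of large numbers.

Our proof of Proposition 1 needs no Lagrange multipliers, boundary analysis, Jacobian, Hessian or lower bound on the normalizing constant. This costs a factor of two: combining (3) with the Jacobian estimate of [5] would give the contraction constant $\zeta/2$.

## V. Conclusion

In the binomial model, the matching rule of [1] is consistent for every fixed number of candidates, every positive context weight and every $\tau>1/q$. Its published finite-sample bound is false. For independent counts, (5) is a valid replacement with a proof of a few lines. The similarity iteration converges to the unique minimizer whenever $\zeta<1$. A probabilistic guarantee for that minimizer, with a nonconstant descriptor term, is not addressed here.

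## Appendix A: Proof of Proposition 2

Let $R_j=e^{N_j-N_J}$. The match is rejected exactly when $\sum_{j\ne J}R_j^\gamma>1$. In that case $\sum_{j\ne J}R_j^s>1$ as well: either some $R_j$ exceeds 1, or $R_j^s\ge R_j^\gamma$ for all $j$.

For $j\ne J$, the totals $N_j\sim\mathcal B(qn,b)$ and $N_J\sim\mathcal B(qn,a)$ are independent. Markov's inequality therefore gives

$$1-p\le\sum_{j\ne J}\mathbb Ee^{sN_j}\,\mathbb Ee^{-sN_J}=(m-1)\,\varphi(s)^{qn}.$$

Applying $1+z\le e^z$ to both factors of $\varphi$ gives

$$\varphi(s)^q\le\exp\!\big((e^s-1)/q-\tau(1-e^{-s})\big)=\exp\!\big(-(1-e^{-s})(\tau-e^s/q)\big).$$

This proves (5).

Suppose that $\tau q>1$ and $\log m=o(n)$. Any fixed $s\in(0,\gamma]$ with $e^s<\tau q$ then yields $p\to1$. Also $\nu\to0$, because the denominator of $r$ exceeds its numerator by $(\tau q-1)(e^\gamma-1)>0$.

Finally, fix $m$ and drop (M2). Each cell count divided by $n$ converges in probability to $a$ or $b$. Summing over the $q$ cells gives $(N_j-N_J)/n\to1/q-\tau<0$ in probability for $j\ne J$. Hence the finite sum $\sum_{j\ne J}R_j^\gamma$ tends to zero in probability, and $p\to1$. ∎

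## Appendix B: Proof of Proposition 4

Since $1/q<\tau\le1$, we have $0<b<a\le1/2$. Let $\ell=qn$ and $j\ne J$. The difference $N_j-N_J$ has the law of a sum of $\ell$ independent copies of $\xi=U-V$, where $U$ and $V$ are independent Bernoulli variables with means $b$ and $a$.

*Lower bound.* The match is rejected if $N_j-N_J=1$. This occurs when the first copy of $\xi$ equals 1 and the others sum to zero. For $0\le k<\ell$, let

$$w_k=\binom{\ell-1}{k}(ab)^{k/2}\big((1-a)(1-b)\big)^{(\ell-1-k)/2}.$$

The other copies sum to zero with probability $\sum_kw_k^2$, and the binomial theorem gives $\sum_kw_k=\mu^{(\ell-1)/2}$. By Cauchy–Schwarz,

$$1-p\ge b(1-a)\,\mu^{\ell-1}/\ell. \tag{7}$$

*Upper bound.* Let $\sigma=\frac12\log\frac{a(1-b)}{b(1-a)}>0$. Then

$$\mathbb Ee^{\sigma\xi}=ab+(1-a)(1-b)+2\sqrt{ab(1-a)(1-b)}=\mu .$$

The weights $e^{\sigma k}P(\xi=k)/\mu$ define a symmetric, nondegenerate law on $\{-1,0,1\}$. Let $S_\ell$ be a sum of $\ell$ independent variables with this law. Multiplying the weights along each sequence of steps gives

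$$P(N_j-N_J=k)=\mu^\ell e^{-\sigma k}P(S_\ell=k).$$

Rejection forces $N_j-N_J>-h$ for some $j\ne J$, where $h=\gamma^{-1}\log(m-1)$. Therefore

$$1-p\le(m-1)\,\mu^\ell\sum_{k>-h}e^{-\sigma k}P(S_\ell=k)=o(\mu^\ell). \tag{8}$$

The last step is dominated convergence. The series $\sum_{k>-h}e^{-\sigma k}$ converges, and $P(S_\ell=k)\to0$ for each $k$ by the central limit theorem.

Bounds (7) and (8) give the stated limit. For large $n$ we have $\nu<1$, so (4) is equivalent to $1-p\le2\nu/(1+\nu)$. The right side lies between $(m-1)r^\ell$ and $2(m-1)r^\ell$. By (8), the inequality eventually holds if $r\ge\mu$. By (7), it eventually fails if $r<\mu$. ∎
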